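# Empirically Calibrated Correlation Designs and a Sharp Threshold for the Irrepresentable Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**: Dong, Ge, Li and Su (2026) assess the irrepresentable condition of their Specification LASSO by drawing pairwise correlations independently from an empirical distribution and repairing the resulting matrix. We determine which design this produces under the two standard repairs. For any nondegenerate distribution on $[-1,1]$ with nonnegative mean, the nearest correlation matrix in dimension $p$ has rank asymptotic to an explicit multiple of $p^{7/10}$. Its entries keep the calibrated mean, but their standard deviation vanishes at the rate $p^{-7/20}$. With random signs, the irrepresentable condition has a sharp threshold, with an explicit constant, at order $p^{7/10}/\log p$ relevant covariates. Under eigenvalue clipping, the threshold is $16p/\{(9\pi^2-32)\log p\}$, whatever the calibrating distribution. We also give conditions under which the basis-expanded design has the same threshold.

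## 1 Introduction

A simulation design for variable selection should be both *realistic* and *valid*. Realism asks that its correlations resemble those in the data, and validity asks that they form a positive semidefinite matrix. A convenient practice is to draw the correlations one at a time and then repair the matrix.

**Example 1.1.** In asset pricing, Dong, Ge, Li and Su (2026), henceforth DGLS, draw correlations from the 5,151 pairwise correlations of 102 firm characteristics and apply a positive-definite adjustment. Their Appendix D.3 records how often the irrepresentable condition holds, before and after the basis expansion used by their Specification LASSO (S-LASSO).

**Example 1.2.** In numerical analysis, matrices with independent off-diagonal entries are standard test inputs for nearest correlation matrix algorithms (Qi and Sun, 2006).

The diagnostic of DGLS has a puzzling feature. With 15 relevant covariates, the condition holds in 27%, 49%, 61% and 82% of replications for $p=50,100,150,200$. Yet appending irrelevant covariates to a given design only adds inequalities, so it can only lower this rate. We therefore ask *which* design survives the repair, and *how many* relevant covariates it can accommodate.

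We find that the repair removes almost all of the calibrated dispersion, so the condition becomes easier as $p$ grows. How fast it does so depends on the repair, and the two standard choices give thresholds of different polynomial orders.

**Literature Review**

Higham (2002) characterizes the nearest correlation matrix and bounds its rank by the number of positive eigenvalues of a unit-diagonal input. In our setting this bound is about $p/2$. Malick (2004) and Qi and Sun (2006) develop the dual problem that we use. Closest to our setting, Hansen (2026, Section 4.4) considers inputs with independent entries and shows that the corrections are of order one. We describe the matrix that remains after these corrections.

A related literature maximizes a random *linear* function over correlation matrices. Hastings (2000) predicts that the optimizer condenses on the spectral edge and has rank of order $p^{2/5}$. Montanari and Sen (2016) obtain the asymptotic value for Gaussian input. Rigorous results on the rank appear in Bhardwaj and Narayanan (2026) and in arXiv:2612.48601. We take the picture of edge condensation from this literature. Our question concerns a different program, and it requires bounds on every entry of the solution for inputs that may be discrete and noncentered.

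The irrepresentable condition is due to Zhao and Yu (2006), among others. Candès and Plan (2009) verify it for $q$ random covariates with random signs when all correlations are $O(1/\log p)$ and $q\le c_0p/(\|C\|\log p)$, where $C$ is the correlation matrix. Their condition is only sufficient, and it excludes the nearest correlation matrix when the calibrated mean is positive.

We make three contributions. First, we find the rank, spectrum and entrywise dispersion of the nearest correlation matrix to a random input. Second, we locate the exact threshold of the irrepresentable condition under both repairs and count the violations above it. Third, we carry the threshold over to expanded designs.

Section 2 defines the design and Section 3 the repairs. Section 4 states the results, Section 5 evaluates them at the calibration of DGLS, and Section 6 concludes. The Appendices contain the proofs.

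## 2 Model Setup

### 2.1 Calibrated Design

Let $F$ be a distribution on $[-1,1]$ with mean $\mu$ and variance $\sigma^2$. Let $A$ be the symmetric $p\times p$ matrix with unit diagonal and independent entries $A_{ij}\sim F$ for $i<j$. A repair turns $A$ into a correlation matrix $C$, and the covariates are $X\sim N(0,C)$.

The relevant set is $S=\{1,\dots,q\}$, with coefficient signs $\xi\in\{-1,1\}^q$. Define
$$r_j=C_{jS}C_{SS}^{-1}\xi .$$
The *global* diagnostic is the event $\max_{j\notin S}|r_j|<1$. The *entrywise* diagnostic counts the $j\notin S$ with $|r_j|\ge1$.

### 2.2 Expanded Design

S-LASSO uses the columns $X_j$, $\phi_a(X_j)$ and $\phi_a(X_i)\phi_{a'}(X_j)$, for $i<j$ and $0\le a,a'<K$. The Hermite functions $\phi_a$ satisfy $|\phi_a|\le\pi^{-1/4}$. DGLS also allow a polynomial dictionary. For that version we use $\psi_a(X_j)$ and $\psi_a(X_i)\psi_{a'}(X_j)$, $1\le a,a'\le K$, where $\psi_a$ are the Hermite polynomials orthonormal under $N(0,1)$.

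In either case the diagnostic vector is $V_{21}V_{11}^{-1}\mathrm{sign}(\beta_1)$. Here $V$ is the population second-moment matrix, partitioned into active and inactive columns, and $\beta_1$ contains the active coefficients.

## 3 Positive-Definite Adjustment

DGLS do not name their adjustment, so we treat both standard choices, with an eigenvalue floor $\kappa\ge0$. We write $M_+$ for the positive part of a symmetric matrix and $\|\cdot\|$ for the operator or Euclidean norm.

The *nearest correlation matrix* is
$$C^{N}=\arg\min\{\|C-A\|_F:\ C_{ii}=1\text{ for all }i,\ C\succeq\kappa I\}.$$
*Eigenvalue clipping* (Rebonato and Jäckel, 2000) gives
$$C^{E}=D^{-1/2}\widetilde AD^{-1/2},\qquad \widetilde A=\kappa I+(A-\kappa I)_+,\qquad D=\mathrm{diag}(\widetilde A).$$

## 4 Theoretical Results

### 4.1 Assumptions

**Assumption 1.** $F$ and $\kappa$ do not depend on $p$. Moreover, $\mu\ge0$, $\sigma>0$ and $b:=1-\mu-\kappa>0$.

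***Remark.*** $F$ may be discrete and asymmetric. The sign restriction on $\mu$ is natural, because the average off-diagonal entry of a correlation matrix is at least $-1/(p-1)$.

**Assumption 2.** The signs of the active coefficients are independent, uniform on $\{-1,1\}$, and independent of $A$.

***Remark.*** This is the sign model of Candès and Plan (2009). Both repairs commute with sign changes of the covariates. Hence, if $F$ is symmetric about zero, Theorem 4.3 below also holds for any deterministic signs.

### 4.2 The Repaired Matrix

Define
$$k_p=\frac{2}{3\pi}\Big(\frac{15\pi b}{4\sigma}\Big)^{3/5}p^{7/10}.$$

**Theorem 4.1** [Nearest Correlation Matrix]. *Under Assumption 1, for every $\epsilon>0$, the following hold with probability tending to one.*

*(a) $\mathrm{rank}(C^N-\kappa I)=k_p\{1+O(p^{\epsilon-3/20})\}$.*

*(b) If $\mu>0$, the largest eigenvalue of $C^N-\kappa I$ is $\mu p\{1+o(1)\}$, and we set it aside. Divide the remaining nonzero eigenvalues by $5bp/(2k_p)$. Their maximum is $1+o(1)$, and the fraction exceeding $x$ is $(1-x)^{3/2}+o(1)$, uniformly in $x\in[0,1]$.*

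*(c) $\max_{i\ne j}|C^N_{ij}-\mu|=O(p^{\epsilon-3/20})$ and, uniformly in $i$,*
$$\frac1p\sum_{j\ne i}(C^N_{ij}-\mu)^2=\frac{10b^2}{7k_p}\{1+O(p^{\epsilon-3/20})\}.$$

***Remark.*** To see where the exponents come from, let $\varrho(x)=(2\pi)^{-1}\sqrt{(4-x^2)_+}$ be the semicircle density and put
$$a_\ell(\delta)=\int_{2-\delta}^2(x-2+\delta)^\ell\varrho(x)\,dx.$$
As $\delta\to0$, up to factors $1+O(\delta)$,
$$a_0=\frac{2\delta^{3/2}}{3\pi},\qquad a_1=\frac{4\delta^{5/2}}{15\pi},\qquad a_2=\frac{16\delta^{7/2}}{105\pi}.\tag{1}$$
The repair behaves like soft thresholding of the spectrum of $A/(\sigma\sqrt p)$ at $2-\delta$, where the unit diagonal forces
$$\sigma\sqrt p\,a_1(\delta)=b.\tag{2}$$
Thus $\delta\asymp p^{-1/5}$, and $pa_0\sim k_p$ eigenvalues survive. The difficulty is that the exact solution also involves $p$ Lagrange multipliers that depend on $A$. We handle them by proving a local law that holds simultaneously for a whole class of diagonal perturbations.

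**Theorem 4.2** [Eigenvalue Clipping]. *Under Assumption 1, for every $\epsilon>0$, with probability tending to one, $\max_{i\ne j}|C^E_{ij}|=O(p^{\epsilon-1/2})$ and, uniformly in $i$,*
$$\sum_{j\ne i}\Big(C^E_{ij}-\frac{3\pi\mu}{4\sigma\sqrt p}\Big)^2=\frac{9\pi^2}{32}-1+O(p^{\epsilon-1/2}).$$

### 4.3 The Irrepresentable Condition

Define
$$(\mu_0,q_*)=\begin{cases}\Big(\mu,\ \dfrac{7(1-\mu)^2}{20b^2}\,\dfrac{k_p}{\log p}\Big),& C=C^N,\\[2ex]\Big(0,\ \dfrac{16}{9\pi^2-32}\,\dfrac{p}{\log p}\Big),& C=C^E.\end{cases}$$

**Theorem 4.3** [Sharp Threshold]. *Let Assumption 1 hold, and let $C$ be $C^N$ or $C^E$. In each case below, $C_{SS}$ is invertible with probability tending to one.*

*(a) If $q$ is fixed, then*
$$\max_{\xi}\max_{j\notin S}|r_j|\xrightarrow{P}\frac{q\mu_0}{1-\mu_0+q\mu_0}<1.$$

*(b) If Assumption 2 holds, $q\to\infty$ and $q/q_*\to\gamma\in[0,\infty)$, then*
$$\max_{j\notin S}|r_j|\xrightarrow{P}\sqrt\gamma .$$
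*Hence the global satisfaction rate tends to one if $\gamma<1$ and to zero if $\gamma>1$.*

*(c) If $\gamma>1$ in (b), then $\#\{j\notin S:|r_j|\ge1\}=p^{1-1/\gamma+o_P(1)}$.*

***Remark.*** For fixed $q$, the diagnostic is passed asymptotically however dispersed $F$ is. Under clipping, even the threshold carries no information about $F$. By (c), the entrywise satisfaction rate tends to one on both sides of the threshold.

**Theorem 4.4** [Expanded Design]. *Suppose that $V_{11}$ is invertible.*

*(a) Let the active columns be functions of $X_S$ that include each $X_i$, $i\in S$, with sign $\xi_i$. Then the diagnostic entry of $X_j$, $j\notin S$, equals $r_j$.*

*(b) Take the Hermite function dictionary with any $K$, and let the active columns be $X_i$, $i\in S$. If $\max_{i\ne j}|C_{ij}|\le1/2$, the expanded design passes the global diagnostic if and only if the original design does.*

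*(c) Take the polynomial dictionary with fixed $K$, and let the active columns be $\psi_a(X_i)$, $i\in S$, $a\le K$. In the setting of Theorem 4.3(b), the largest absolute diagnostic entry among inactive nonlinear and interaction columns is at most*
$$c_K\,\frac{\mu_0(1+\sqrt\gamma)}{1-\mu_0}+o_P(1),$$
*where $c_K$ depends only on $K$.*

***Remark.*** By (a), failure in the original design persists when nonlinear or interactive effects of $X_S$ are added. The correlation bound in (b) holds with probability tending to one if $\mu_0<1/2$. In (c), for small $\mu_0$, all violations come from linear columns with probability tending to one. These results agree with the identical global rates that DGLS report for their two designs.

## 5 Empirical Illustration

DGLS report $\mu=0.0079$ and $\sigma=0.1174$. At their dimensions, the solution of (2) is not small, so the power laws (1) are not yet accurate. We therefore take $\kappa=0$ and evaluate $s_p^2=\sigma^2(a_2-a_1^2)$, which is asymptotic to the variance in Theorem 4.1(c). The corresponding threshold is $(1-\mu)^2/(2s_p^2\log p)$.

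| $p$ | 50 | 100 | 150 | 200 |
|---|---|---|---|---|
| Standard deviation $s_p$ | 0.108 | 0.094 | 0.086 | 0.080 |
| Threshold using $s_p$ | 10.8 | 12.0 | 13.3 | 14.6 |
| Same formula using $\sigma$ | 9.1 | 7.8 | 7.1 | 6.7 |
| Global rate in DGLS, $q=15$ | 27% | 49% | 61% | 82% |

The first three rows are evaluations of asymptotic formulas and carry no finite-sample guarantee. They suggest that the repair accounts for the upward trend in the last row.

## 6 Conclusion

Drawing correlations independently and repairing the matrix does not preserve their distribution in high dimensions. The nearest correlation matrix retains only the mean, and clipping loses the mean as well. The irrepresentable condition then has a sharp threshold whose order is set by the repair. A diagnostic meant to reflect the data should use the empirical correlation matrix itself, or its principal submatrices. We have not treated $q/q_*\to\infty$, or deterministic signs when $F$ is asymmetric and $q$ grows.

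## Appendix A: Technical Lemmas

Let $A'$ equal $A$ off the diagonal and have fresh independent draws from $F$ on the diagonal. Put
$$H_{ij}=\frac{A'_{ij}-\mu}{\sigma\sqrt p},\quad e=p^{-1/2}\mathbf 1,\quad \theta=\frac{\mu\sqrt p}{\sigma},\quad Y=\mathrm{diag}(y),\quad M_y=H+\theta ee^\intercal+Y.$$
Then $\sigma\sqrt p\,M_y$ agrees with $A$ off the diagonal. For $z=x+\mathrm i\eta$ with $\eta>0$, let $G(z)=(H-z)^{-1}$. Let $m(z)=(-z+\sqrt{z^2-4})/2$ be the Stieltjes transform of $\varrho$, which satisfies $|m|\le1$. Fix $\epsilon\in(0,1/100]$, and take $p$ large throughout.

We use three published results.

**(F1)** (Bloemendal et al., 2014, Theorem 2.12, Remark 2.6 and (2.33).) For deterministic unit vectors $u,w$, with probability at least $1-p^{-10}$, we have $\|H\|\le2+p^{-3/5}$ and
$$|u^\intercal G(z)w-m(z)u^\intercal w|\le p^\epsilon\Big(\sqrt{\frac{\mathrm{Im}\,m(z)}{p\eta}}+\frac1{p\eta}\Big)$$
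for all $|x|\le10$ and $p^{-2/3}\le\eta\le10$.

**(F2)** (Talagrand, 1996, Theorem 6.6.) A convex $L$-Lipschitz function of independent variables in $[-1,1]$ exceeds its median by $t$ with probability at most $4\exp\{-t^2/(16L^2)\}$.

**(F3)** (Tropp, 2015, Theorem 5.1.1.) For independent positive semidefinite $p\times p$ matrices $Q_i$ with $\|Q_i\|\le L$, and every $t>0$,
$$E\Big\|\sum Q_i\Big\|\le\frac{\exp(t)-1}{t}\Big\|\sum EQ_i\Big\|+\frac{L\log p}{t}.$$

The first lemma controls the spectral edge under diagonal perturbations that may depend on $H$.

**Lemma A.1.** *With probability tending to one, for all $y$ with $\|y\|_\infty\le1/8$,*
$$\lambda_{\max}(H+Y)\le2+p^{\epsilon-1/2}(1+\|y\|).$$

***Proof.*** Fix a unit vector $u$, and let $x=2+p^{-1/2}$ and $\eta=p^{-3/5}$. On the event in (F1), $\eta=o(x-\|H\|)$, so
$$u^\intercal(x-H)^{-1}u\le\{1+o(1)\}\,|u^\intercal G(x+\mathrm i\eta)u|<2 .$$
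This gives $x-H-\frac12uu^\intercal\succ0$. Thus $\Lambda_u=\lambda_{\max}(H+\frac12uu^\intercal)$ has median at most $x$. It is convex and $\sqrt2/(\sigma\sqrt p)$-Lipschitz in the draws, so (F2) yields
$$P(\Lambda_u>x+t)\le4\exp(-\sigma^2pt^2/32).$$

For each index set $T$, take a $1/2$-net of the unit sphere of $\mathbb R^T$ with at most $5^{|T|}$ points, and let $P_T$ be the coordinate projection. Every vector $w$ satisfies $\|P_Tw\|\le2\max_u|u^\intercal w|$ over this net. Hence $\lambda_{\max}(H+P_T/8)\le\max_u\Lambda_u$. The sets of size $n$ contribute at most $(5p)^n$ net points. A union bound therefore gives a constant $L$ such that, with probability tending to one,
$$\lambda_{\max}(H+P_T/8)\le2+L(1+\sqrt{|T|})\sqrt{\log p/p}\quad\text{for all }T.$$

Let $T(t)=\{i:y_i>t\}$. Then
$$H+Y\preceq8\int_0^{1/8}(H+P_{T(t)}/8)\,dt.$$
Since $|T(t)|\le\min(p,\|y\|^2/t^2)$, we have $\int_0^{1/8}\sqrt{|T(t)|}\,dt\le1+\|y\|\log p$. Convexity of $\lambda_{\max}$ completes the proof. ∎

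The next lemma is a form of Pleijel's (1963) inversion formula, which Erdős and Schröder (2016) applied to Wigner matrices. Write $s_\nu(z)=\int(\lambda-z)^{-1}d\nu(\lambda)$.

**Lemma A.2.** *Let $\nu$ be a real signed measure with $|\nu|\le\bar\nu$ for a finite measure $\bar\nu$. Let $J$ be an interval with endpoints $x_1\le x_2$, and let $0<\eta_0\le\delta$. Let $\Gamma$ be the polygonal path through $x_1+\mathrm i\eta_0$, $x_1+\mathrm i\delta$, $x_2+\mathrm i\delta$, $x_2+\mathrm i\eta_0$. Then*
$$|\nu(J)|\le\int_\Gamma|s_\nu||dz|+\eta_0\sum_{l=1}^2\big\{|s_\nu(x_l+\mathrm i\eta_0)|+\mathrm{Im}\,s_{\bar\nu}(x_l+\mathrm i\eta_0)\big\}.$$

***Proof.*** The function $\chi(u)=\frac12+\frac1\pi\{\arctan u+u/(1+u^2)\}$ is the distribution function of the density $\frac2\pi(1+u^2)^{-2}$. It differs from $1_{u>0}$, and from $1_{u\ge0}$, by at most $(1+u^2)^{-1}$.

Put $u_l=(\lambda-x_l)/\eta_0$. Replacing $1_J$ by $\chi(u_1)-\chi(u_2)$ costs at most $\eta_0\sum_l\mathrm{Im}\,s_{\bar\nu}(x_l+\mathrm i\eta_0)$. The $\nu$-integral of the replacement is
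$$\frac1\pi\mathrm{Im}\int_{x_1}^{x_2}s_\nu(x+\mathrm i\eta_0)\,dx+\frac{\eta_0}\pi\mathrm{Re}\{s_\nu(x_1+\mathrm i\eta_0)-s_\nu(x_2+\mathrm i\eta_0)\}.$$
Cauchy's theorem moves the integral to $\Gamma$. ∎

Let $\Omega$ be the event on which Lemma A.1 holds, (F1) holds for all $u,w$ among $e$ and the coordinate vectors, and $\|He\|_\infty\le p^{\epsilon-1/2}$. Hoeffding's inequality handles the last requirement, so $P(\Omega)\to1$.

In the next two lemmas, either $\delta\asymp p^{-1/5}$ or $\delta=2$. Put
$$x_0=2-\delta,\qquad \omega=p^{4\epsilon-1/2}\delta^{-3/4},\qquad \zeta=(\omega/\delta)\log p\to0.$$
Call $y$ *admissible* if $\|y\|_\infty\le1/8$ and $\|y\|\le p^{2\epsilon}\delta^{-3/4}$. Such $y$ satisfy $p^{\epsilon-1/2}(1+\|y\|)\le\omega$. Let $\Pi_y(J)$ be the spectral projection of $M_y$ on $J$.

**Lemma A.3.** *On $\Omega$, uniformly in $i,j$, intervals $J\subset[2-\delta,2+\delta]$ and admissible $y$,*
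$$\Pi_0(J)_{ij}=1_{i=j}\int_J\varrho(x)\,dx+O(p^{\epsilon-1/2}\delta^{3/4}),\tag{A-1}$$
$$\Pi_y(J)_{ij}=1_{i=j}\int_J\frac{\varrho(x)\,dx}{1-xy_i+y_i^2}+O(\delta^{3/2}\zeta).\tag{A-2}$$

***Proof.*** Consider $|x-2|\le\delta$ and $p^{-2/3}\le\eta\le\delta$. In this region $\mathrm{Im}\,m=O(\delta^{1/2})$, and $|m|$ is bounded away from zero. The error in (F1) is $O(\Psi)$, where
$$\Psi=p^\epsilon\delta^{1/4}(p\eta)^{-1/2},\qquad p^{-1/2}\le\Psi=o(1).$$

Let $G^y=(M_y-z)^{-1}$. If $\mu=0$, then $G^0=G$. Otherwise,
$$G^0=G-\frac{Gee^\intercal G}{\theta^{-1}+e^\intercal Ge},$$
where the denominator is $m+o(1)$ and $(Ge)_i=O(\Psi)$. In both cases, $G^0=mI+\mathcal E$ with $\max|\mathcal E_{ij}|=O(\Psi)$.

Apply Lemma A.2 with $\eta_0=p^{-2/3}$ and
$$\nu=\Pi_0(\cdot)_{ij}-1_{i=j}\varrho,\qquad \bar\nu=\Pi_0(\cdot)_{ii}+\Pi_0(\cdot)_{jj}+\varrho.$$
The path integral is $O(p^{\epsilon-1/2}\delta^{3/4})$. The endpoint terms are $O(p^{-2/3})$, which is smaller. This proves (A-1).

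For (A-2), the identity $G^y=G^0-G^0YG^y$ gives
$$(1+my_i)G^y_{ij}=m1_{i=j}+\mathcal E_{ij}-\sum_l\mathcal E_{il}y_lG^y_{lj}.$$
Put $m_i=m/(1+my_i)$. Since $\sum_l|G^y_{lj}|^2=\mathrm{Im}\,G^y_{jj}/\eta$, the Cauchy–Schwarz inequality yields
$$|G^y_{ij}-1_{i=j}m_i|=O\Big(\Psi+\Psi\|y\|\sqrt{\mathrm{Im}\,G^y_{jj}/\eta}\Big)=\frac\omega\eta\,O\Big(\delta^{1/2}+\delta^{1/4}\sqrt{\mathrm{Im}\,G^y_{jj}}\Big).$$
Also, $\mathrm{Im}\,m_j=\mathrm{Im}\,m/|1+my_j|^2=O(\delta^{1/2})$. For $\eta\ge\omega$, the case $i=j$ is therefore a quadratic inequality that forces $\mathrm{Im}\,G^y_{jj}=O(\delta^{1/2})$. Consequently,
$$|G^y_{ij}-1_{i=j}m_i|=O(\delta^{1/2}\omega/\eta),\qquad \omega\le\eta\le\delta.$$

The function $m_i$ is bounded, preserves the upper half-plane, and behaves as $-1/z$ at infinity. It is thus the Stieltjes transform of the density
$$\frac{\varrho(x)}{|1+m(x)y_i|^2}=\frac{\varrho(x)}{1-xy_i+y_i^2}.$$
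Apply Lemma A.2 as before, with $\Pi_y$, this density and $\eta_0=\omega$. The error is $O(\delta^{1/2}\omega\log p)$, which proves (A-2). ∎

**Lemma A.4.** *Let $f(x)=(x-x_0)1\{x_0<x\le3\}$. On $\Omega$, uniformly for $\|y\|_\infty\le1/8$,*
$$\sigma\sqrt p\,(M_y-x_0I)_+=vv^\intercal+\sigma\sqrt p\,f(M_y),\tag{A-3}$$
*where $f(M_y)v=0$ and $v_i=\sqrt\mu\,\{1+O(p^{\epsilon-1/2})\}$. For admissible $y$, we have $\|f(M_y)\|\le\delta+\omega$ and*
$$\{f(M_y)^\ell\}_{ij}=a_\ell\big\{1_{i=j}(1-y_i)^{-2}+O(\zeta+\delta|y_i|)\big\},\qquad\ell=1,2.\tag{A-4}$$
*Moreover,*
$$f(M_0)_{ii}=a_1\{1+O(p^{\epsilon-1/2}\delta^{-3/4})\}.\tag{A-5}$$

***Proof.*** We have $\|H+Y\|\le3$. If $\mu=0$, take $v=0$.

If $\mu>0$, the top eigenvalue of $M_y$ is $\lambda=\theta+O(1)$. By interlacing, all others lie in $[-3,\lambda_{\max}(H+Y)]$. The top eigenvector is proportional to
$$\{I-(H+Y)/\lambda\}^{-1}e=e+(H+Y)e/\lambda+O(1/p),$$
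with the remainder measured in Euclidean norm. Since $\|(H+Y)e\|_\infty\le2p^{\epsilon-1/2}$, the unit eigenvector $u$ has entries $p^{-1/2}\{1+O(p^{\epsilon-1/2})\}$. Taking $v=\{\sigma\sqrt p(\lambda-x_0)\}^{1/2}u$ proves (A-3).

For admissible $y$, Lemma A.1 bounds all eigenvalues except this outlier by $2+\omega$. This gives the norm bound, and also
$$f(M_y)^\ell=\int_0^{2\delta}\ell t^{\ell-1}\,\Pi_y\big((x_0+t,2+\delta]\big)\,dt.$$
Insert (A-2) or (A-1), and use $a_\ell\asymp\delta^{\ell+3/2}$ and $1-xy_i+y_i^2=(1-y_i)^2+(2-x)y_i$. ∎

The last lemma concerns deterministic matrices and random supports.

**Lemma A.5.** *Let $C=vv^\intercal+\mathrm{diag}(1-v_i^2)+B$ be a sequence of correlation matrices, so that $B$ has zero diagonal. Suppose that, for constants $\mu_0\in[0,1)$ and $c>0$ and a sequence $\tau>0$,*
$$\max_i|v_i^2-\mu_0|\to0,\qquad\max_{i,j}|B_{ij}|\le p^{-c},$$
$$\max_{i,j}|(B^2)_{ij}-\tau1_{i=j}|\le p^{-c}\tau,\qquad\|B\|=O(\tau).$$
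*Let $S$ be a uniformly random set of size $q\to\infty$, with independent uniform signs $\xi$. Put $h=q\tau/p$, and suppose that $2h\log p/(1-\mu_0)^2\to\gamma<\infty$. Then $C_{SS}$ is invertible with probability tending to one, and the conclusions of Theorem 4.3(b) and (c) hold.*

***Proof.*** Since $\tau/2\le\|B\|^2=O(\tau^2)$, the sequence $\tau$ is bounded away from zero. As $h=O(1/\log p)$, it follows that $q=o(p)$. Let $B_j$ be the $j$th column of $B$, and let $d_j$ be its restriction to $S$.

*Step 1: Inner products.* The sum $d_j^\intercal d_l=\sum_{i\in S}B_{ij}B_{il}$ has mean $(q/p)(B^2)_{jl}$. Its terms are bounded by $p^{-2c}$, and $(q/p)\sum_iB_{ij}^2B_{il}^2\le2hp^{-2c}$. Bernstein's inequality remains valid for sampling without replacement (Hoeffding, 1963, Theorem 4). Hence, with probability tending to one,
$$\max_{j,l}|d_j^\intercal d_l-h1_{j=l}|\le p^{-c/2}.\tag{A-6}$$

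*Step 2: $\|B_{SS}\|=o_P(1)$.* We use the standard decoupling argument for random submatrices; see Tropp (2008). Let $R,R'$ be independent diagonal matrices with independent Bernoulli entries of mean $\alpha=2q/p$. The set selected by $R$ can be coupled to contain $S$ with probability tending to one.

For a uniformly random subset $T$, we have $B=4E(P_TBP_{T^c})$. For fixed $T$, the matrix $P_TRBRP_{T^c}$ has the law of $P_TRBR'P_{T^c}$. Therefore $E\|RBR\|\le4E\|RBR'\|$.

We now apply (F3) three times, recalling that $\alpha\tau=O(1/\log p)$. For the matrices $R_{ii}B_iB_i^\intercal$ and $t=\log\log p$,
$$\alpha E\|RB\|^2\le\frac{(\alpha^2\|B\|^2+2\alpha\tau)\log p}{\log\log p}\to0.$$
For the matrices $R_{ii}\,\mathrm{diag}(B_{i1}^2,\dots,B_{ip}^2)$ and $t=1$,
$$E\max_j\|RB_j\|^2\le4\alpha\tau+p^{-2c}\log p=O(1/\log p).$$
Finally, condition on $R$ and use the matrices $R'_{jj}(RB_j)(RB_j)^\intercal$. For fixed $t$,
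$$E\|RBR'\|^2\le\frac{\exp(t)}t\,\alpha E\|RB\|^2+\frac{\log p}t\,E\max_j\|RB_j\|^2=o(1)+O(1/t).$$
Let $p\to\infty$ and then $t\to\infty$.

*Step 3: Linearization.* Condition on an $S$ satisfying (A-6) and $\|B_{SS}\|=o(1)$. Then $N=C_{SS}-v_Sv_S^\intercal$ equals $(1-\mu_0)I+o(1)$ in operator norm, so $C_{SS}$ is invertible. For $j\notin S$, the Sherman–Morrison formula gives
$$r_j=d_j^\intercal N^{-1}\xi+(v_j-d_j^\intercal N^{-1}v_S)\,g,\qquad g=v_S^\intercal C_{SS}^{-1}\xi=\frac{v_S^\intercal N^{-1}\xi}{1+v_S^\intercal N^{-1}v_S}.$$
Here $g=O_P\{\|v_S\|/(1+\|v_S\|^2)\}$. Either $\|v\|_\infty\to0$ or $\|v_S\|\to\infty$, so $\|v\|_\infty g=o_P(1)$. Also, $\max_j|d_j^\intercal N^{-1}v_S\,g|=O_P(\max_j\|d_j\|)=o_P(1)$.

The vectors $\{N^{-1}-(1-\mu_0)^{-1}I\}d_j$ have norm $o(1/\sqrt{\log p})$, uniformly in $j$. Hoeffding's inequality and a union bound now give
$$\max_{j\notin S}\Big|r_j-\frac{d_j^\intercal\xi}{1-\mu_0}\Big|=o_P(1).\tag{A-7}$$
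If $\gamma=0$, the same bound gives $\max_j|d_j^\intercal\xi|=o_P(1)$, which settles that case.

*Step 4: Counting.* Let $\gamma>0$, so that $h\asymp1/\log p$. Put $Z_j=d_j^\intercal\xi/\sqrt h$ and
$$n(x)=\#\{j\notin S:|Z_j|\ge x\sqrt{2\log p}\}.$$
Hoeffding's inequality gives $En(x)\le p^{1-x^2+o(1)}$.

For the lower bound we use a truncated second moment. Fix $x\in(0,1)$, and let $\beta=x\sqrt{2\log p}$, $t=(\log p)^{1/4}$ and
$$U=\sum_{j\notin S}\exp(\beta Z_j)\,1\{|Z_j-\beta|\le t\}.$$
The coefficients of $Z_j$ are $O(p^{-c}\sqrt{\log p})$, and $\log\cosh u=u^2/2+O(u^4)$. Together with (A-6), this gives, uniformly for $j\ne l$,
$$E\exp(\beta Z_j)\sim\exp(\beta^2/2),\qquad E\exp\{\beta(Z_j+Z_l)\}\sim\exp(\beta^2).$$
Under the measure tilted by $\exp(\beta Z_j)$, the signs remain independent, and $Z_j$ has mean $\beta+o(1)$ and variance at most $1+o(1)$. Chebyshev's inequality then shows that $EU\sim p\exp(\beta^2/2)$. Moreover,
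$$EU^2\le\{1+o(1)\}p^2\exp(\beta^2)+\exp(\beta^2+\beta t)EU=\{1+o(1)\}(EU)^2,$$
because $x<1$. Hence $U/EU\to1$ in probability.

Each summand of $U$ is at most $\exp(\beta^2+\beta t)$. So, with probability tending to one, at least $p^{1-x^2-o(1)}$ indices have $Z_j\ge\beta-t$. Since $x$ was arbitrary, $n(x)=p^{1-x^2+o_P(1)}$ for $0<x<1$. For $x>1$, we have $n(x)=0$ with probability tending to one.

By (A-7), $r_j=\sqrt\gamma\,Z_j/\sqrt{2\log p}+o_P(1)$ uniformly in $j\notin S$. Both conclusions follow. ∎

## Appendix B: Proofs

### B.1 Proof of Theorem 4.1

Work on $\Omega$, and let $\delta$ solve (2). Then $\delta\asymp p^{-1/5}$ and $\delta\le\zeta\le p^{5\epsilon-3/20}$. Consider the dual function
$$\Theta(y)=\frac12\|(M_y-x_0I)_+\|_F^2-\frac{1-\kappa}{\sigma\sqrt p}\sum_iy_i .$$
It is continuously differentiable. By (A-3) and (2),
$$\partial_i\Theta(y)=\{(M_y-x_0I)_+\}_{ii}-\frac{1-\kappa}{\sigma\sqrt p}=f(M_y)_{ii}-a_1\{1+O(p^{\epsilon-1/2})\}\tag{B-1}$$
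on the cube $[-1/8,1/8]^p$. In particular, (A-5) gives $\|\nabla\Theta(0)\|=O(a_1p^\epsilon\delta^{-3/4})$.

Let $y$ minimize $\Theta$ over this cube, so that $y^\intercal\nabla\Theta(y)\le0$.

*The minimizer is admissible.* Let $(\alpha_k,u_k)$ and $(\beta_l,w_l)$ be the eigenpairs of $M_0-x_0I$ and $M_y-x_0I$. Since $u_k^\intercal Yw_l=(\beta_l-\alpha_k)u_k^\intercal w_l$,
$$y^\intercal\{\nabla\Theta(y)-\nabla\Theta(0)\}=\sum_{k,l}(\beta_l-\alpha_k)(\beta_l^+-\alpha_k^+)(u_k^\intercal w_l)^2 .$$
All terms are nonnegative, and $\beta_l\ge-5$. If $0<\alpha_k\le1$, then
$$(\beta_l-\alpha_k)(\beta_l^+-\alpha_k^+)\ge\frac{\alpha_k}{6}(\beta_l-\alpha_k)^2.$$
These $\alpha_k$ are exactly the nonzero eigenvalues of $f(M_0)$. Keeping only their terms and using (A-5), we obtain
$$\|y\|\,\|\nabla\Theta(0)\|\ge\frac16\sum_{0<\alpha_k\le1}\alpha_k\|Yu_k\|^2=\frac16\sum_iy_i^2f(M_0)_{ii}\ge\frac{a_1}7\|y\|^2 .$$
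Thus $\|y\|=O(p^\epsilon\delta^{-3/4})$, and $y$ is admissible.

*The minimizer is interior.* By (A-4) and (B-1),
$$\partial_i\Theta(y)=a_1\{(1-y_i)^{-2}-1+O(\zeta)\}.$$
This is positive if $y_i=1/8$ and negative if $y_i=-1/8$. Either case contradicts minimality. Hence $\nabla\Theta(y)=0$, and the same display gives $\|y\|_\infty=O(\zeta)$.

*Identification of $C^N$.* The matrix $\sigma\sqrt p(M_y-x_0I)_+$ is the positive semidefinite matrix nearest to $\sigma\sqrt p(M_y-x_0I)$, and its diagonal entries equal $1-\kappa$. The latter matrix differs from $A-\kappa I$ only on the diagonal, which does not affect a minimization over matrices with prescribed diagonal. Therefore
$$C^N=\kappa I+vv^\intercal+W,\qquad W=\sigma\sqrt p\,f(M_y),\qquad Wv=0 .$$

*Conclusions.* By (A-2) and (1), for $x\in[0,1]$ the number of eigenvalues of $W$ above $x\sigma\sqrt p\,\delta$ is
$$\mathrm{tr}\,\Pi_y\big((x_0+x\delta,2+\delta]\big)=k_p\{(1-x)^{3/2}+O(\zeta)\}.$$
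In addition,
$$\|W\|\le\sigma\sqrt p(\delta+\omega),\qquad\sigma\sqrt p\,\delta=\frac{b\delta}{a_1}\sim\frac{5bp}{2k_p},\qquad\|v\|^2=\mu p\{1+o(1)\}.$$
This proves (a) and (b), since $\epsilon$ may be taken arbitrarily small.

Let $B=W-\mathrm{diag}(W)$ and
$$\tau=p\sigma^2a_2=\frac{10b^2p}{7k_p}\{1+O(\delta)\}\asymp p^{3/10}.$$
By (A-4), $W_{ij}=b1_{i=j}+O(\zeta)$ and $(W^2)_{ij}=\tau\{1_{i=j}+O(\zeta)\}$. The entries of $B^2-W^2$ are $O(1)$. Hence
$$B_{ij}=O(\zeta),\qquad(B^2)_{ij}=\tau\{1_{i=j}+O(\zeta)\},\qquad\|B\|=O(\tau).\tag{B-2}$$
For $i\ne j$, we have $C^N_{ij}-\mu=B_{ij}+O(p^{\epsilon-1/2})$. The remainders in any row have norm $O(p^\epsilon)=O(\zeta\sqrt\tau)$, so (c) follows. ∎

### B.2 Proof of Theorem 4.2

Work on $\Omega$ with $\delta=2$. Then $x_0=0$, $a_1=4/(3\pi)$, $a_2=1/2$ and $\zeta\le p^{5\epsilon-1/2}$. We have $A-\kappa I=\sigma\sqrt p\,M_y$ for $y_i=(1-\kappa-A'_{ii})/(\sigma\sqrt p)$, and this $y$ is admissible.

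Lemma A.4 gives $D_{ii}=\sigma\sqrt p\,a_1\{1+O(\zeta)\}$. With $\widetilde v=D^{-1/2}v$, it follows that
$$C^E=\widetilde v\widetilde v^\intercal+\mathrm{diag}(1-\widetilde v_i^2)+B,\qquad\widetilde v_i\widetilde v_j=\frac{3\pi\mu}{4\sigma\sqrt p}\{1+O(\zeta)\},$$
where $\|B-\{f(M_y)/a_1-I\}\|=O(\zeta)$. By (A-4), the bounds (B-2) hold with
$$\tau=\frac{a_2}{a_1^2}-1=\frac{9\pi^2}{32}-1.$$
Both claims follow. ∎

### B.3 Proof of Theorem 4.3

(a) By Theorems 4.1 and 4.2, $\max_{i\ne j}|C_{ij}-\mu_0|=o_P(1)$. For fixed $q$, it follows that $C_{SS}^{-1}C_{Sj}\to\mu_0\mathbf 1/(1-\mu_0+q\mu_0)$ in probability, uniformly in $j\notin S$. The maximum of $|r_j|$ over $\xi$ is the $\ell_1$ norm of this vector.

(b), (c) The law of $C$ is invariant under permutations of the covariates. We may therefore take $S$ uniformly random and independent of $C$.

On $\Omega$, the decompositions in Sections B.1 and B.2 satisfy the hypotheses of Lemma A.5 with $c=1/10$ and nonrandom bounds. The lemma holds along every such sequence of matrices, so its conclusions hold uniformly on $\Omega$. Finally, $p(1-\mu_0)^2/(2\tau\log p)\sim q_*$ for both repairs. ∎

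### B.4 Proof of Theorem 4.4

(a) The conditional mean $E(X_j\mid X_S)=C_{jS}C_{SS}^{-1}X_S$ lies in the span of the active columns, all of which are functions of $X_S$. It is therefore the projection of $X_j$ on that span, and the diagnostic entry is $r_j$.

(b) Let $g=\phi_a(X_i)\phi_{a'}(X_j)$. By Gaussianity, its projection on the span of $X_1,\dots,X_p$ has the form $L=\alpha X_i+\alpha'X_j$. Since $|g|\le\pi^{-1/2}$,
$$EL^2=E(gL)\le\pi^{-1/2}E|L|=(\sqrt2/\pi)(EL^2)^{1/2}.$$
Also, $EL^2\ge(|\alpha|+|\alpha'|)^2/4$ because $|C_{ij}|\le1/2$. Hence $|\alpha|+|\alpha'|\le2\sqrt2/\pi<1$.

The diagnostic entry of $g$ is $\alpha r_i+\alpha'r_j$, where $r_l=\xi_l$ for $l\in S$. It is below one in absolute value whenever the original design passes. For $g=\phi_a(X_j)$, the entry is $E(gX_j)\,r_j$, and $|E(gX_j)|\le\pi^{-1/4}<1$. The converse follows from (a).

(c) Randomize $S$ as in Section B.3, and condition as in Step 3 of Lemma A.5. All implied constants below depend only on $K$.

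The active Gram matrix is block diagonal, with the entrywise powers $C_{SS}^{\circ n}$, $1\le n\le K$, as blocks. Fix $n$ and write $C_{SS}^{\circ n}=v_S^{\circ n}(v_S^{\circ n})^\intercal+N_n$. The off-diagonal entries of $N_n$ are $n(v_iv_l)^{n-1}B_{il}+O(B_{il}^2)$. Step 2 controls the first term in operator norm, and (A-6) controls the row sums of the second. Thus $N_n=(1-\mu_0^n)I+o(1)$ in operator norm.

Let $w=(C_{SS}^{\circ n})^{-1}\xi^{(n)}$, where $\xi^{(n)}$ contains the signs of degree $n$. As in Step 3,
$$\|v\|_\infty(v_S^{\circ n})^\intercal w=o_P(1).\tag{B-3}$$
Consider any $O(p^2)$ vectors $u$, independent of the signs, with $\|u\|\le L\max_j\|d_j\|$. Hoeffding's inequality and (A-6) give
$$\max_u|u^\intercal w|\le L\{3\sqrt\gamma+o_P(1)\}.\tag{B-4}$$
Apply (B-4) to the off-diagonal rows of $N_n$ in the equation $C_{SS}^{\circ n}w=\xi^{(n)}$. Together with (B-3), this yields
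$$\|w\|_\infty\le O(1+\sqrt\gamma)/(1-\mu_0)+o_P(1).\tag{B-5}$$

Now let $g=\psi_a(X_i)\psi_{a'}(X_j)$, and put $u_l=E\{g\psi_n(X_l)\}$ for $l\in S$. By Wick's formula, either $u=0$ or $u_l$ is a constant multiple of
$$C_{ij}^{t}\,C_{il}^{a-t}\,C_{jl}^{a'-t},\qquad2t=a+a'-n .$$
Inactive nonlinear columns are the case $a=t=0$, $a'\ge2$, $j\notin S$. In every case the monomial has degree at least two, and at least one factor is an off-diagonal entry of $C$.

Replacing $C_{il}$ and $C_{jl}$ by $v_iv_l$ and $v_jv_l$ therefore gives
$$u=\alpha v_S^{\circ n}+u'+u''.$$
Here $\alpha=O(\|v\|_\infty)$ and $|u'_l|\le O(\mu_0+o(1))(|B_{il}|+|B_{jl}|)$. The vector $u''$ is supported on $\{i,j\}\cap S$ and has entries $O(\mu_0+o(1))$. The three resulting parts of $u^\intercal w$ are bounded, uniformly in $g$, by (B-3), (B-4) and (B-5), respectively. Summing over $n\le K$ proves the claim. ∎
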